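# The Minimax Inefficiency of Weighted Conformal Risk Control With Shift-Agnostic Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted conformal risk control (W-CRC) corrects for a covariate shift by adjusting one threshold, while the underlying score is typically trained without reference to the shift. Zecchin et al. bounded the expected size of the resulting prediction sets. Their bound contains a bias, governed by the maximum likelihood ratio $\bar W$, that persists with unlimited data. We determine how much inefficiency is unavoidable for any training algorithm. The benchmark is the smallest expected set size in a finite reference class at test risk $\alpha-\varepsilon$, where $\alpha$ is the target risk. As $\varepsilon\to0$, the minimax ratio of the W-CRC set size to this benchmark is
$$(c+o(1))\,\frac{(\sqrt{\bar W}-1)^2}{\varepsilon^2},$$
with $c=4/27$ for the miscoverage loss and $c=1/(2e)$ over all monotone losses in $[0,1]$. The lower bound holds for all training and calibration set sizes. It is matched, simultaneously for all shifts, by a learner whose sample size is logarithmic in the size of the class.

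## I. Introduction

A predictive model is often trained once and then deployed under conditions that were unknown during training. For instance, a cellular operator may fit a localization model to measurements from a whole network, and later need uncertainty regions for one group of users. The input distribution then changes while the conditional label distribution does not, which is a *covariate shift*.

*Weighted conformal risk control* (W-CRC) [2], [3] handles this situation without retraining. It uses the likelihood ratio of the shift to choose a score threshold, and it meets a target risk for any score. What remains in question is the size of the prediction sets.

Zecchin, Hellström, Park, Shamai and Simeone [1] bounded the expected size in terms of the unweighted training risk. For losses in $[0,1]$ and likelihood ratios at most $\bar W$, their bound lowers the target risk $\alpha$ by $\sqrt{\log\bar W}$, however much data is available. It gives no information once $\sqrt{\log\bar W}\ge\alpha$. This leaves open whether a better learner or a better analysis could remove the persistent cost of the shift.

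Recent lower bounds under covariate shift concern the coverage error of a fixed score, and they vanish as the calibration set grows [4], [5]. For miscoverage, Li [6] shows that the true conditional density gives an optimal score under every shift, and bounds the excess size by the density estimation error. We make no assumption that this density can be learned. Closest in its objective is minimax regret optimization [7], which approaches the best worst-case regret within a class but does not determine how large that regret must be. Related trade-offs between output size and performance on every subpopulation arise in list-decodable learning [8] and committee selection [9]. There the output size is a single number. Here it varies with the input and is itself averaged under the shifted distribution.

After formulating the problem (Section II), we give matching lower and upper bounds on the inefficiency of W-CRC over all learners, including the leading constant (Section III). To our knowledge, even the order of this quantity was not known. Section IV describes the example behind the lower bound, and the proofs are in the Appendix.

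## II. Problem Definition

### A. Setting

Data pairs $(X,Y)\in\mathcal X\times\mathcal Y$ are drawn i.i.d. from an unknown distribution $P$. The label space $\mathcal Y$ is finite, and the size of a set is its cardinality. The test distribution is $dP_w=w(x)\,dP$, with expectation $\mathbb E_w$. We adopt the first two assumptions of [1], with the loss rescaled.

**Assumption 1 (Monotone loss).** The loss $\mathcal L(\Gamma,y)\in[0,1]$ does not increase when the set $\Gamma\subseteq\mathcal Y$ is enlarged, and $\mathcal L(\mathcal Y,y)=0$.

**Assumption 2 (Bounded shift).** The likelihood ratio belongs to
$$\mathcal W=\{w:\mathcal X\to[0,\bar W]\ :\ \mathbb E[w(X)]=1\}.$$

### B. Training

A *learner* maps a training set $\mathcal D_{\rm tr}$ of size $n_{\rm tr}$ to a distribution $Q(\theta|\mathcal D_{\rm tr})$ over scores $R_\theta:\mathcal X\times\mathcal Y\to[0,\bar R]$. It is *shift-agnostic*: it may know every parameter of the problem, including $\bar W$, but it does not know $w$. We do not restrict the form of the score, so the scores $R(f_\theta(x),y)$ of [1] are a special case.

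A threshold $\lambda$ gives the set $\Gamma_\theta(x,\lambda)=\{y:R_\theta(x,y)\le\lambda\}$. As in [1], a fresh $\theta\sim Q$ is drawn for each prediction (Thompson sampling). Given $\mathcal D_{\rm tr}$, the test size and test risk of a fixed threshold are
$$\Lambda_w(\lambda)=\mathbb E_w|\Gamma_\theta(X,\lambda)|,\qquad \mathcal L_w(\lambda)=\mathbb E_w\,\mathcal L(\Gamma_\theta(X,\lambda),Y).$$

### C. Weighted Conformal Risk Control

The ratio $w$ becomes available at calibration time. Take $n_{\rm cal}$ further samples from $P$, and write $W_i=w(X_i)$ and $L_i(\lambda)=\mathcal L(\Gamma_{\theta_i}(X_i,\lambda),Y_i)$. At a test input $X$, W-CRC uses
$$\hat\lambda=\inf\Big\{\lambda\in[0,\bar R]:\ \sum_iW_iL_i(\lambda)+w(X)\le\alpha\Big(\sum_iW_i+w(X)\Big)\Big\},\tag{1}$$
with $\inf\emptyset=\bar R$.

**Proposition 1 ([3]; [1, Prop. 1]).** Under Assumption 1,
$$\mathbb E[\mathcal L(\Gamma_\theta(X,\hat\lambda),Y)\mid\mathcal D_{\rm tr}]\le\alpha,$$
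where the average is over $(X,Y)\sim P_w$, the calibration data and the sampled models.

The *inefficiency* of W-CRC is
$$\Lambda_w^{\rm W\text{-}CRC}=\mathbb E\big[|\Gamma_\theta(X,\hat\lambda)|\ \big|\ \mathcal D_{\rm tr}\big].$$

## III. Minimax Inefficiency of W-CRC

### A. The Benchmark

A *task* consists of spaces $\mathcal X,\mathcal Y$, a loss, and a finite class $\mathcal C$ of set predictors $C:\mathcal X\to2^{\mathcal Y}\setminus\{\emptyset\}$ containing the constant predictor $\mathcal Y$. The learner knows the task. For a risk slack $\varepsilon\in(0,\alpha]$, define
$$\Lambda_w^*=\min\big\{\mathbb E_w|C(X)|:\ C\in\mathcal C,\ \ \mathbb E_w\,\mathcal L(C(X),Y)\le\alpha-\varepsilon\big\}.$$

We seek the smallest factor $\kappa$ such that, on every task and with enough data, some learner guarantees $\Lambda_w^{\rm W\text{-}CRC}\le\kappa\Lambda_w^*$ with high probability for every $P$ and $w\in\mathcal W$.

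### B. Two Families of Losses

We treat two cases together. In case (M), the loss is the miscoverage loss $\mathbb 1\{y\notin\Gamma\}$. In case (G), it may be any loss satisfying Assumption 1.

Each case has a *miss function* $h(z)$. It bounds the probability that a suitably sampled set misses a label that receives sampling weight $z$. The constant in our result is $c=\max_{z\ge0}zh(z)^2$, attained at $z_0$.

| Case | $h(z)$ | $z_0$ | $h_0=h(z_0)$ | $c$ |
|---|---|---|---|---|
| (M) | $(1-z)_+$ | $1/3$ | $2/3$ | $4/27$ |
| (G) | $e^{-z}$ | $1/2$ | $e^{-1/2}$ | $1/(2e)$ |

### C. Main Result

For $\bar W>1$, set
$$\Delta=1-\frac1{\sqrt{\bar W}},\qquad \zeta=\sqrt{\frac{\varepsilon}{\Delta}},\qquad \kappa_0=c\,\frac{(\sqrt{\bar W}-1)^2}{\varepsilon^2}.$$

**Theorem 1.** There are absolute constants $K,\zeta_0>0$ such that the following hold in both cases whenever $0<\varepsilon\le\alpha\le1/2$ and $\zeta\le\zeta_0$.

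**(a) Lower bound.** There is a task with the following property. For every learner and every $n_{\rm tr}$, there are $P$ and $w\in\mathcal W$ such that, with probability at least $0.99$ over $\mathcal D_{\rm tr}$,
$$\Lambda_w^{\rm W\text{-}CRC}\ge(1-K\zeta)\,\kappa_0\,\Lambda_w^*\qquad\text{for every }n_{\rm cal}.$$

**(b) Upper bound.** Fix any task and $\delta\in(0,1)$, and let
$$n_{\rm tr},\,n_{\rm cal}\ \ge\ K\Big(\frac{\bar W}{\zeta\varepsilon}\Big)^2\log\frac{\bar W|\mathcal C||\mathcal Y|}{\varepsilon\delta}.\tag{2}$$
There is a learner such that, for every $P$, with probability at least $1-\delta$ over $\mathcal D_{\rm tr}$,
$$\Lambda_w^{\rm W\text{-}CRC}\le\big[(1+K\zeta)\,\kappa_0+K\log^2(1/\varepsilon)\big]\Lambda_w^*\qquad\text{for all }w\in\mathcal W.$$
In case (M), the logarithmic term can be omitted.

### D. Discussion

- **The shift has a persistent cost.** The task in part (a) is fixed before the sample sizes. No amount of data, training–calibration split or generalization bound can therefore give a distribution-free factor below $(1-K\zeta)\kappa_0$.

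- **Risk slack can be traded for size.** For fixed $\bar W$ and a size factor $\kappa\to\infty$, the smallest possible slack is
$$\varepsilon=(1+o(1))\,(\sqrt{\bar W}-1)\sqrt{c/\kappa}.$$
This is the minimax counterpart of the bias $\sqrt{\log\bar W}$ in [1], and it falls below $\alpha$ for every $\bar W$ once $\kappa$ is large. The benchmarks differ: [1] compares a score with its own training risk, while we compare it with the best predictor for the test distribution.

- **A better threshold does not help.** The proof of (a) uses only that the threshold is $\alpha$-reliable given $\mathcal D_{\rm tr}$, and that it depends on the test input and test model only through $w(X)$. It also covers such a threshold chosen with full knowledge of $P$ and $w$.

- **The cost comes from training without the shift.** If $w$ is known during training, importance weighting estimates the size and risk of every $C\in\mathcal C$ consistently. Select the smallest $C$ with estimated risk at most $\alpha-\varepsilon/2$, and use the score $\mathbb 1\{y\notin C(x)\}$. The factor is then at most $1+o(1)$ as the sample sizes grow.

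- **Both losses considered in [1] are covered.** For labels at pairwise distance one, with loss one for the empty set, the point-to-set distance equals the miscoverage loss. Its worst-case constant over label sets of unit diameter thus lies between $4/27$ and $1/(2e)$, which differ by less than 25%.

## IV. A Hard Example

The example contains many *rare* labels. The shift keeps a small hidden fraction of them, on a hidden set of inputs of small test probability. The reference predictor pays only for the kept labels, and only on those inputs. The learner can identify neither, and each of these two disadvantages costs a factor of order $1/\varepsilon$. Hiding information in a random labeling is the standard no-free-lunch device [13, Ch. 7].

*Labels.* Fix positive integers $d,k\le N$ and $N_0$, and $r\in[0,1]$. The label space consists of:

- a default label $0$;
- the elements of $[N]=\{1,\dots,N\}$;
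- the set $\mathcal R$ of rare labels, which are the $d$-element subsets of $[N]$;
- $N_0$ noise labels.

The loss $\mathcal L(\Gamma,y)$ is zero if $y\in\Gamma$, or if $y$ is rare and one of its elements is in $\Gamma$. Otherwise it is one. For $d=1$ we identify $\{j\}$ with $j$, and this is the miscoverage loss.

Let $\ell(\Gamma)$ be the average loss of $\Gamma$ over $\mathcal R$. Let $p_0$ put mass $1-r$ on $0$ and spread mass $r$ uniformly over the noise labels.

*Inputs and class.* Let $\mathcal X=\{\star\}\cup([M]\times\mathbb N\times[0,1))$. An input $(u,i,v)$ lies in *block* $u$ and *cell* $(u,i)$. The class $\mathcal C$ consists of all predictors with nonempty values that are constant on each block.

*Training distribution.* Fix $q\in(0,1]$ and $\beta\in(0,1)$. Let $\nu$ be uniform on $[M]\times[H]\times[0,1)$, where $H=\max\{n_{\rm tr},1\}$, and set $P_X=(1-q)\delta_\star+q\nu$.

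Let $\tau_0$ be a step function on $[0,1)$ that equals $0$ on a set of length $1-\beta$, and equals each rare label on a set of length $\beta/|\mathcal R|$. Draw independent uniform offsets $\chi_{u,i}\in[0,1)$ and define the tags
$$\tau(u,i,v)=\tau_0\big((v+\chi_{u,i})\bmod1\big),\qquad\tau(\star)=0.$$
If $\tau(X)=0$, then $Y\sim p_0$. Otherwise $Y=\tau(X)$.

*Shift.* Independently for each block $u$, choose a set $C_u$ and a set $\mathcal V_u$ of kept tags:

- With probability $1-\beta$, let $C_u=\mathcal V_u=\{0\}$.
- With probability $\beta$, let $C_u$ be a uniform $k$-element subset of $[N]$, and let $\mathcal V_u$ contain the rare labels that meet $C_u$.

In the second case, $\mathcal V_u$ is a fraction $\phi=1-\binom{N-k}{d}/\binom Nd$ of $\mathcal R$. Put
$$\mathcal E=\{\star\}\cup\{(u,i,v):\tau(u,i,v)\in\mathcal V_u\},\qquad w=\mathbb 1_{\mathcal E}/P_X(\mathcal E).$$

Write $m'=P_w(Y\in\mathcal R)$. The predictor that outputs $C_u$ on block $u$ and $\{0\}$ at $\star$ has
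$$\text{test risk }\ r(1-m'),\qquad\text{test size }\ 1-m'+m'k.\tag{3}$$

As $M$ grows, $P_X(\mathcal E)$ and $m'$ concentrate, respectively, around
$$Z=1-q+q(1-\beta)^2+q\beta^2\phi,\qquad m=q\beta^2\phi/Z.$$

Finally, let $\bar s(\lambda)$ and $\bar\ell(\lambda)$ be the averages of $|\Gamma_\theta(x,\lambda)|$ and $\ell(\Gamma_\theta(x,\lambda))$ over $x\sim\nu$ and $\theta\sim Q$. Neither depends on the shift.

**Proposition 2.** Fix the parameters above, except $M$, so that $Z>1/\bar W$, and let $\xi>0$. There is an $M$ for which the following holds. For every learner and every $n_{\rm tr}$, some outcome of the construction has $w\in\mathcal W$ and $|m'-m|\le\xi$, and satisfies, with probability at least $0.99$ over $\mathcal D_{\rm tr}$ and for all $\lambda$,
$$\Lambda_w(\lambda)\ge\frac{q(1-\beta)^2}{Z}\,\bar s(\lambda)-\xi,\tag{4}$$
$$\mathcal L_w(\lambda)\ge r(1-m)-\frac{\Lambda_w(\lambda)}{N_0}+m\,\bar\ell(\lambda)-\xi.\tag{5}$$

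For a numerical illustration, take $\bar W=4$ and $\alpha=\varepsilon=0.02$. Choose $d=q=1$, $r=0$, $\beta=1/2$ and $N=32k$, so that $m=1/33$, and let $\xi\to0$. By (3), a predictor in the class has zero test risk and size $(32+k)/33$. Since $\bar\ell\ge1-\bar s/N$, reliability and (5) force $\bar s\ge0.34N$ on average. By (4), for large $k$ the W-CRC sets are at least $348$ times larger than the benchmark. For comparison, $\kappa_0\approx370$.

## V. Conclusion

We have determined, to leading order, the worst-case cost of correcting for a covariate shift only at calibration time. The lower bound uses large label spaces and a conditional distribution that cannot be learned from the training set. The matching learner is sample-efficient in the size of the class, but we do not claim that it is computationally efficient or that (2) is optimal. The exact constant for the point-to-set loss remains open.

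## Appendix

Throughout, $\sigma=\sqrt{\bar W}$, the constants in $O(\cdot)$ are absolute, and $\zeta_0$ is sufficiently small. Note that $\varepsilon=\zeta^2\Delta\le\zeta^2$ and $\sigma\Delta=\sigma-1$.

### A. Proof of Proposition 2

We first record a uniform law of large numbers. Let $F_1,\dots,F_M$ be independent, right-continuous, $[0,1]$-valued random functions, all monotone in the same direction. Then
$$\mathbb E\sup_\lambda\Big|\frac1M\sum_u\big(F_u(\lambda)-\mathbb EF_u(\lambda)\big)\Big|\le\frac4{\sqrt M}.\tag{6}$$
To see this, symmetrize with random signs $e_u$ and write $F_u(\lambda)=\int_0^1\mathbb 1\{F_u(\lambda)>v\}\,dv$. For fixed $v$, the sets $\{u:F_u(\lambda)>v\}$ are nested. The left side of (6) is therefore at most $\frac2M\mathbb E\max_j|e_1+\dots+e_j|$, and Doob's $L^2$ inequality gives the claim.

Now draw the construction and then the training set, and condition on $\mathcal D_{\rm tr}$. Call a cell *fresh* if it contains no training input. The other cells have total $\nu$-measure at most $n_{\rm tr}/(MH)\le1/M$. The pairs $(C_u,\mathcal V_u)$ and the offsets of the fresh cells retain their original joint law. Thus, for $x$ in a fresh cell and $y\in\mathcal R$,
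$$\Pr[x\in\mathcal E,\ \tau(x)=0]=(1-\beta)^2,\qquad\Pr[x\in\mathcal E,\ \tau(x)=y]=\frac{\beta^2\phi}{|\mathcal R|}.$$

Let $\nu_u$ be $\nu$ conditioned on block $u$, and let $\mathcal E'$ be the part of $\mathcal E$ in fresh cells. Define
$$F_u(\lambda)=\int_{\mathcal E'\cap\{\tau=0\}}\frac{\mathbb E_\theta|\Gamma_\theta(x,\lambda)|}{|\mathcal Y|}\,d\nu_u,$$
$$F'_u(\lambda)=\int_{\mathcal E'\cap\{\tau\ne0\}}\mathbb E_\theta\,\mathcal L(\Gamma_\theta(x,\lambda),\tau(x))\,d\nu_u.$$
Each family satisfies the hypotheses of (6), and
$$\frac1M\sum_u\mathbb EF_u\ge\frac{(1-\beta)^2\,\bar s}{|\mathcal Y|}-\frac1M,\qquad\frac1M\sum_u\mathbb EF'_u\ge\beta^2\phi\,\bar\ell-\frac1M.$$

At an input with tag $0$, the noise labels give any set $\Gamma$ an expected loss of at least $r-|\Gamma|/N_0$. Hence
$$\Lambda_w\ge\frac{q|\mathcal Y|}{P_X(\mathcal E)}\cdot\frac1M\sum_uF_u,\qquad\mathcal L_w\ge r(1-m')-\frac{\Lambda_w}{N_0}+\frac{q}{P_X(\mathcal E)}\cdot\frac1M\sum_uF'_u.$$

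The quantities $P_X(\mathcal E)$ and $m'$ depend only on the fraction of blocks of each kind. They converge in probability to $Z>1/\bar W$ and $m$ as $M\to\infty$. Together with (6) and Markov's inequality, this shows that all assertions hold with joint probability at least $0.99$ for an $M$ that depends on neither the learner nor $n_{\rm tr}$. By Fubini's theorem, some fixed outcome of the construction achieves this probability over $\mathcal D_{\rm tr}$. ∎

### B. Proof of Theorem 1(a)

*1) Parameters.* Set
$$\beta=\max\{\Delta,\zeta\},\qquad q=\frac{\Delta(2-\Delta)}{\beta(2-\beta)},\qquad\phi_0=\frac{\varepsilon}{h_0\bar Wq\beta^2}.$$
Then $q\le1$ and $1-q+q(1-\beta)^2=1/\bar W$. Since $q\beta\ge\Delta$, we have $\phi_0\le2\zeta$. Moreover,
$$\bar Wq\beta(1-\beta)=(\bar W-1)\frac{1-\beta}{2-\beta}\ge(1-\zeta)(\sigma-1).\tag{7}$$
Indeed, the middle expression equals $\sigma-1$ if $\beta=\Delta$, and is at least $(1-\zeta)(\bar W-1)/2$ if $\beta=\zeta$.

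Let $h_d(z)=(1-z/d)_+^d$. In case (M), take $d=1$, so that $h_d=h$. In case (G), take $d$ large enough that $h_d\ge h-\zeta/2$ on $[0,\infty)$.

Let $k=\lceil\phi_0N/d\rceil$. As $N\to\infty$, $\phi$ tends to $1-(1-\phi_0/d)^d\in[\phi_0-\phi_0^2/2,\ \phi_0]$. We can thus fix $N\ge2d^2/\zeta$ so large that $k\ge1/(\zeta\varepsilon)$ and both $\phi$ and $kd/N$ equal $(1+O(\zeta))\phi_0$. It follows that
$$Z>\frac1{\bar W},\qquad Z=\frac{1+O(\zeta)}{\bar W},\qquad m=(1+O(\zeta))\frac\varepsilon{h_0}.$$

Finally, choose
$$N_0\ge\frac N{\zeta\varepsilon},\qquad r=\frac{(\alpha-(1+\zeta)\varepsilon)_+}{1-m}\le1,\qquad\xi=\zeta\min\Big\{\varepsilon,\ \frac{q(1-\beta)^2N}{Zd}\Big\},$$
and apply Proposition 2.

*2) The benchmark.* Either $r=0$ or $r(1-m')\le r(1-m)+\xi\le\alpha-\varepsilon$. In both cases the predictor in (3) is feasible, so
$$\Lambda_w^*\le1+m'k\le(1+O(\zeta))\,\frac{\varepsilon\phi_0N}{h_0d}.\tag{8}$$

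*3) The cost of covering rare labels.* Replacing a rare label in $\Gamma$ by one of its elements does not increase $\ell(\Gamma)$. Also, $j$ elements of $[N]$ miss a fraction $\binom{N-j}d/\binom Nd\ge(1-(j+d)/N)_+^d$ of $\mathcal R$. Since $h_d$ is 1-Lipschitz, with $z=d|\Gamma|/N$ we get
$$\ell(\Gamma)\ge h_d(z+d^2/N)\ge h(z)-\zeta\ge h_0\Big(\frac32-\frac z{2z_0}\Big)-\zeta.\tag{9}$$
The last step uses the tangent to the convex function $h$ at $z_0$.

*4) The size of W-CRC.* Fix a training set for which (4) and (5) hold. Under $P_w$, the value $w(X)$ is almost surely constant. Hence $\hat\lambda$ is independent of the test pair and its model $\theta$. This gives $\Lambda_w^{\rm W\text{-}CRC}=\mathbb E\Lambda_w(\hat\lambda)$ and, by Proposition 1, $\mathbb E\mathcal L_w(\hat\lambda)\le\alpha$. We claim that
$$\Lambda_w^{\rm W\text{-}CRC}\ge(1-O(\zeta))\,\frac{q(1-\beta)^2}Z\cdot\frac{z_0N}d.\tag{10}$$

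The right side is at most $N$, so we may assume $\Lambda_w^{\rm W\text{-}CRC}\le N$. Averaging (5) over $\hat\lambda$ and using (9) yields
$$(1+3\zeta)\varepsilon\ge mh_0\Big(\frac32-\frac\zeta{h_0}-\frac{d\,\mathbb E\bar s(\hat\lambda)}{2z_0N}\Big).$$
Since $mh_0=(1+O(\zeta))\varepsilon$, we obtain $\mathbb E\bar s(\hat\lambda)\ge(1-O(\zeta))z_0N/d$. Inequality (4) now gives (10).

Dividing (10) by (8) and substituting $\phi_0$,
$$\frac{\Lambda_w^{\rm W\text{-}CRC}}{\Lambda_w^*}\ge(1-O(\zeta))\,z_0h_0^2\,\frac{(\bar Wq\beta(1-\beta))^2}{\varepsilon^2}.$$
The result follows from (7) and $z_0h_0^2=c$. ∎

### C. Nested Sets for a Known Label Distribution

The upper bound rests on one inequality for a single input. Its proof uses the first-order optimality conditions familiar from mixture likelihoods [10], and rounding by exponential clocks [11].

In case (M), let $B=2$ and $B'=1$. In case (G), let $B=4\log(1/\varepsilon)$ and $B'=(B+1)(1+\log(1/\varepsilon))$. In both cases $h(B/2)\le\zeta\varepsilon$. Define
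$$a=\frac2{\zeta^2(1-4\zeta)},\qquad c'=\frac{c+\zeta}{1-\zeta},\qquad b'=\frac{c'a^2\sigma^2}4+2a\sigma,$$
$$b=b'+B',\qquad b_0=\frac2\sigma-1-\varepsilon-a\zeta\varepsilon,\qquad T=\lfloor b|\mathcal Y|/\varepsilon\rfloor+1.$$
Then $(1-4\zeta)a\varepsilon=2\Delta$ and $b'=(1+O(\zeta))\kappa_0$.

Let $\mathcal G$ be the set of laws of random chains $\emptyset=\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_T\subseteq\mathcal Y$ with $\mathbb E|\Gamma_t\setminus\Gamma_{t-1}|\le1$ for all $t$. This set is a polytope. For $g\in\mathcal G$, $t\in[T]$ and nonempty $C\subseteq\mathcal Y$, put
$$\Phi_{t,C}(g,y)=\frac{\mathbb E_g|\Gamma_t|-b|C|}t+a\big(\mathbb E_g\mathcal L(\Gamma_t,y)-\mathcal L(C,y)\big)+b_0.$$
This function is affine in $g$ and is at most $2a$.

**Lemma 1.** For every distribution $p$ on $\mathcal Y$, there is $g\in\mathcal G$ such that, for all $t\in[T]$ and all nonempty $C\subseteq\mathcal Y$,
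$$\sum_yp(y)\,\Phi_{t,C}(g,y)_+\le1/\bar W.$$

*Proof.* Give $\Omega=\mathcal Y\times[0,1)$ the product of $p$ and Lebesgue measure. All integrals below use this measure. Write $[C]=\{(y,v):\mathcal L(C,y)\le v\}$. Then $[C]$ grows with $C$, and $\mathcal L(C,y)$ is the length of $\{v:(y,v)\notin[C]\}$.

*1) A fractional cover at each scale.* Let $\mathcal A$ consist of the singletons in case (M), and of all nonempty subsets of $\mathcal Y$ in case (G). For $\mu\in[0,\infty)^{\mathcal A}$, let $z_\mu=\sum_A\mu(A)\mathbb 1_{[A]}$. Define
$$\psi(z)=\frac{\min\{1,(B+1-z)_+\}}{z+\zeta^2},\qquad\Psi(z)=\int_0^z\psi(v)\,dv.$$
For $j\in[T]$, let $\mu_j$ maximize
$$j\int\Psi(z_\mu)-\sum_A\mu(A)|A|,$$
and write $z_j=z_{\mu_j}$. A maximizer exists because $\Psi$ is bounded and continuous.

The first-order conditions say that $j\int_{[A]}\psi(z_j)\le|A|$, with equality when $\mu_j(A)>0$. Consequently,
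$$j\int_{[C]}\psi(z_j)\le|C|\quad\text{for all nonempty }C,\qquad\frac1j\sum_A\mu_j(A)|A|=\int z_j\psi(z_j)\le1.\tag{11}$$
In case (M), the first inequality follows by summing over the elements of $C$.

*2) Rounding to a chain.* Let the variables $E_A$ be independent, uniform on $(0,1)$ in case (M) and standard exponential in case (G). Set
$$\Gamma_t=\bigcup\Big\{A\in\mathcal A:E_A\le\sum_{j\le t}\frac{\mu_j(A)}j\Big\},\qquad\bar z_t=\sum_{j\le t}\frac{z_j}j.$$
The density of $E_A$ is at most one. By (11),
$$\mathbb E|\Gamma_t\setminus\Gamma_{t-1}|\le\int z_t\psi(z_t)\le1,$$
so the law $g$ of this chain lies in $\mathcal G$. If $\omega\notin[\Gamma_t]$, then no $A$ with $\omega\in[A]$ has been selected. Hence
$$\Pr[\omega\notin[\Gamma_t]]\le h(\bar z_t(\omega)).\tag{12}$$

Now fix $t$, a nonempty $C$, and any $U\subseteq\mathcal Y$. Write
$$k=|C|,\qquad V=p(U),\qquad\bar U=U\times[0,1),\qquad G=\int_{\bar U\setminus[C]}(1-h(\bar z_t))\ge0.$$
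It suffices to prove $\sum_{y\in U}p(y)\Phi_{t,C}(g,y)\le1/\sigma^2$, since $U$ can be taken to be the set where $\Phi_{t,C}$ is positive.

*3) The risk.* Let $J$ be the set of integers in $(\zeta t,t]$ and let $n=|J|$, so that $(1-\zeta)t\le n\le t$. For $j\in J$, define
$$z'_j=\frac{nz_j}j,\qquad f_j=h(z'_j)\,\mathbb 1\{z_j\le B\},\qquad f=\frac1n\sum_{j\in J}f_j.$$
We have $\bar z_t\ge\frac1n\sum_{j\in J}z'_j$, and $z_j>B$ implies $z'_j\ge B/2$. Since $h$ is convex and non-increasing,
$$h(\bar z_t)\le f+\zeta\varepsilon.$$

On $\{z_j\le B\}$, the bound $n/j\le1/\zeta$ gives
$$j\psi(z_j)=\frac n{z'_j+\zeta^2n/j}\ge\frac n{z'_j+\zeta}.$$
Using $zh(z)^2\le c$, $zh(z)\le1/e$ and $h\le1$, we obtain
$$f_j^2\le(c+\zeta)\frac{j\psi(z_j)}n,\qquad f_j\le\Big(\frac1e+\zeta\Big)\frac{j\psi(z_j)}n.$$
By (11) and Jensen's inequality, $\int_{[C]}f^2\le c'k/t$ and $\int_{[C]}f\le k/t$. The Cauchy–Schwarz inequality then shows that $D=\int_{\bar U\cap[C]}f$ satisfies
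$$D\le\min\Big\{\frac kt,\ \sqrt{\frac{c'kV}t}\Big\}.\tag{13}$$
Splitting $\bar U$ according to membership in $[C]$ and using (12),
$$\sum_{y\in U}p(y)\big(\mathbb E\mathcal L(\Gamma_t,y)-\mathcal L(C,y)\big)\le D+\zeta\varepsilon V-G.\tag{14}$$

*4) The size.* We have $\mathbb E|\Gamma_t|/t\le\int\frac1t\sum_{j\le t}z_j\psi(z_j)$. We bound this integral over three regions that cover $\Omega$.

- Outside $\bar U$, the integrand is at most one. The contribution is at most $1-V$.

- On $\bar U\setminus[C]$, the integrand is at most $\min\{1,\bar z_t/\zeta^2\}\le2\zeta^{-2}(1-h(\bar z_t))$. The contribution is at most $aG$.

- On $[C]$, consider first case (G). The indices $j\le\varepsilon t$ contribute at most $\varepsilon$. For the others, use $z\psi(z)\le(B+1)\psi(z)$, (11), and $\sum_{\varepsilon t<j\le t}1/j\le1+\log(1/\varepsilon)$. They contribute at most $B'k/t$.

In case (M), the first-order conditions hold label by label, so the integral outside $[C]$ already bounds $\mathbb E|\Gamma_t\setminus C|/t$. We then use $|\Gamma_t\cap C|\le k$ in place of the third bound. In both cases,
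$$\frac{\mathbb E|\Gamma_t|}t\le1-V+aG+\varepsilon+\frac{B'k}t.\tag{15}$$

*5) Combining the bounds.* By (14), (15) and $aGV\le aG$,
$$\sum_{y\in U}p(y)\Phi_{t,C}(g,y)\le V\Big(\frac2\sigma-V\Big)+aD-\frac{b'kV}t.$$

If $V\ge a/b'$, the first bound in (13) gives $aD\le b'kV/t$. The right side is then at most $V(2/\sigma-V)\le1/\sigma^2$.

If $V<a/b'$, use the second bound in (13) and maximize over $kV/t$. The right side is then at most
$$\frac{2a}{\sigma b'}+\frac{c'a^2}{4b'}=\frac1{\sigma^2}.\qquad∎$$

### D. Proof of Theorem 1(b)

*1) The learner.* We combine a minimax response with exponential weights, as in [12]. The experts are the pairs $(t,C)\in[T]\times\mathcal C$. For a distribution $\pi$ over experts and an input $x$, the function
$$(g,p)\mapsto\sum_{t,C}\pi(t,C)\sum_yp(y)\,\Phi_{t,C(x)}(g,y)_+$$
is continuous, convex in $g$ and linear in $p$. By Lemma 1 and the minimax theorem, there is $g_\pi(x)\in\mathcal G$ with
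$$\sum_{t,C}\pi(t,C)\,\Phi_{t,C(x)}(g_\pi(x),y)_+\le1/\bar W\qquad\text{for every }y.\tag{16}$$
We choose it as a function of the finitely many patterns $(C(x))_{C\in\mathcal C}$, so it is measurable.

Process the training points in order. In round $i$, let $\pi_i$ be the exponential-weights distribution computed from the earlier rounds. Give expert $(t,C)$ the gain
$$\Phi_{t,C(X_i)}(g_{\pi_i}(X_i),Y_i)_+\in[0,2a].$$

With the standard learning rate, each expert's total gain exceeds the total $\pi_i$-weighted gain by at most $2a\sqrt{n_{\rm tr}\log(T|\mathcal C|)/2}$ [14, Thm. 2.2]. By (16), the total weighted gain is at most $n_{\rm tr}/\bar W$.

By the Azuma–Hoeffding inequality and a union bound, the following holds with probability at least $1-\delta$. For every expert, the sum of its conditional expected gains exceeds its total gain by at most $2a\sqrt{n_{\rm tr}\log(T|\mathcal C|/\delta)/2}$.

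Let $\bar g(x)=\frac1{n_{\rm tr}}\sum_ig_{\pi_i}(x)\in\mathcal G$. On the event above, convexity gives, for all $(t,C)$,
$$\mathbb E_P\,\Phi_{t,C(X)}(\bar g(X),Y)_+\le\frac1{\bar W}+3a\sqrt{\frac{\log(T|\mathcal C|/\delta)}{n_{\rm tr}}}\le\frac{1+\zeta\Delta}{\bar W}.\tag{17}$$
The last step uses (2), $a\le3\Delta/\varepsilon$ and $T=O(\bar W|\mathcal Y|/\varepsilon^3)$.

The parameter $\theta$ consists of $\bar g$ and a uniform seed, which selects a chain with law $\bar g(x)$ at each input $x$. The score $R_\theta(x,y)$ is the first $t$ with $y\in\Gamma_t$, or $\bar R=T+1$ if there is none. Thus $\Gamma_\theta(x,t)=\Gamma_t$ for $0\le t\le T$.

*2) A good threshold exists under every shift.* Assume (17) and fix any $w\in\mathcal W$. Let $C$ attain $\Lambda_w^*$. Since $0\le w\le\bar W$, we have $\mathbb E_w\Phi\le\bar W\,\mathbb E_P\Phi_+\le1+\zeta\Delta$. Expanding $\Phi$ gives, for $t\in[T]$,
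$$\frac{\Lambda_w(t)-b\Lambda_w^*}t+a\big(\mathcal L_w(t)-\alpha+\varepsilon\big)\le2\Delta+a\zeta\varepsilon+\varepsilon+\zeta\Delta\le(1-2\zeta)a\varepsilon.$$
Here we used $2\Delta=(1-4\zeta)a\varepsilon$ and $\varepsilon+\zeta\Delta\le2\zeta\Delta\le a\zeta\varepsilon$. Since $a\zeta\ge1$, it follows that
$$\mathcal L_w(t)>\alpha-\zeta\varepsilon\quad\Longrightarrow\quad\Lambda_w(t)+\varepsilon t\le b\Lambda_w^*.\tag{18}$$

The conclusion of (18) fails at $t=T$, because $\varepsilon T>b|\mathcal Y|$. Hence there is a first $t^*\in[T]$ with $\mathcal L_w(t^*)\le\alpha-\zeta\varepsilon$. Apply (18) at $t^*-1$, or use $\Gamma_0=\emptyset$ if $t^*=1$. The increment constraint in $\mathcal G$ then gives
$$\Lambda_w(t^*)\le b\Lambda_w^*+1.$$

*3) Calibration.* This step follows the Hoeffding argument of [1]. By (1), the event $\hat\lambda>t^*$ requires
$$\sum_iW_i\big(L_i(t^*)-\alpha\big)>-\bar W.$$
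The summands are i.i.d., lie in an interval of length $\bar W$, and have mean at most $-\zeta\varepsilon$. Condition (2) implies $n_{\rm cal}\ge2\bar W/(\zeta\varepsilon)$, so
$$\Pr[\hat\lambda>t^*]\le\exp\Big(-\frac{n_{\rm cal}\,\zeta^2\varepsilon^2}{2\bar W^2}\Big)\le\frac1{|\mathcal Y|}.$$
Since $\Lambda_w^*\ge1$, we conclude that
$$\Lambda_w^{\rm W\text{-}CRC}\le\Lambda_w(t^*)+1\le(b'+B'+2)\,\Lambda_w^*.$$

Finally, $b'=(1+O(\zeta))\kappa_0$, and $\kappa_0=c\sigma^2\zeta^{-4}$ absorbs additive constants into the factor $1+O(\zeta)$. As $B'=1$ in case (M) and $B'=O(\log^2(1/\varepsilon))$ in case (G), the theorem follows. ∎
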